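# Label-consistent $k$-center by a single exchange argument

Claude

*Autonomous unpublished manuscript*

## Abstract

In label-consistent $k$-center, we are given $n$ points of a metric space and an earlier clustering of them. The task is to find a clustering with $k$ centers and minimum radius in which at most $b$ points change their center. Gadekar, Gionis, and Marette gave a 3-approximation algorithm with running time $O(n^2\log n+nk\log n)$.

We give a short, self-contained proof of their theorem, with the same ratio and running time and with no violation of either $k$ or $b$. The analysis consists of one invariant, which is maintained by exchanging one center at a time.

## 1 Introduction

A clustering that is already in use is costly to change. If clients have been assigned to servers, for example, then every reassignment is a migration, and only a limited number of migrations may be acceptable. Gadekar, Gionis, and Marette (2025) model this situation by the *label-consistent $k$-center* problem. Their main result is a polynomial-time 3-approximation algorithm.

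The difficult part of their proof is to show that the budget $b$ is respected. Their algorithm builds a well-separated set of points, moves these points to heavy historical centers, and spends the remaining centers greedily. The analysis divides the historical centers of an optimal solution into *covered* and *far* ones, and groups the covered ones by disjoint neighborhoods. It then introduces a second algorithm that knows the optimum. The weight of that algorithm's output is bounded by a case analysis within each group, and its size by counting the optimal clusters that the separated set misses. A last lemma compares the two algorithms.

We show that this accounting can be dropped. Start from an optimal set of centers. Whenever the algorithm opens a new center on behalf of a point $x$, put that center in place of the one serving $x$. The size of the set is unchanged, its weight does not decrease, and the points that lose their center are covered by the new one. In summary, this note contributes the following.

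- We prove the main theorem of Gadekar et al. (2025) with one invariant, which bounds the number of centers and the number of relabelings together. The proof needs no separated set, disjoint neighborhoods, classification of optimal centers, or counting of clusters.
- The argument applies to every trial radius at or above the optimum, which is the property that a binary search over radii requires.

## 2 Related work

The results below are context and credit. None of them is assumed in the proof.

**Label-consistent clustering.** The closest work is that of Gadekar et al. (2025). Our algorithm is a variant of their GreedyAndProject, with its first two phases merged. The weights, the choice of a heaviest nearby center, the completion to $k$ centers, and the labeling rule are theirs. So is the observation that the chosen center is at least as heavy as a nearby optimal center. What we add is the analysis.

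Concurrently with them, Chakraborty et al. (2025) obtained a 6-approximation for a version in which new points carry no historical label. Their proof compares weights across balls that contain distinct optimal centers. Gadekar, Gionis, Marette, and Nießen (2026) give a 3-approximation for *map-consistent* $k$-center, a different problem in which points may follow a moving center for free.

**Constrained center problems.** Testing a trial radius, and replacing a point by its best neighbor, go back to the weighted $k$-center algorithm of Hochbaum and Shmoys (1986). Chen et al. (2013) extend that method to matroid constraints, and Chakrabarty and Negahbani (2018) to general down-closed constraints. Without outliers, these algorithms pack disjoint balls and then select an admissible center from each. Opening a center for its merit at radius $r$, and then regarding everything within $3r$ of it as covered, appears in the algorithm of Charikar et al. (2001) for $k$-center with outliers.

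**Exchange arguments.** Editing an optimal solution until it contains the greedy choices is the textbook method for analyzing minimum spanning tree algorithms. We use that method, except that the edited solution is allowed radius $3r$ around the greedy choices.

## 3 Label-consistent $k$-center

**Clustering.** Let $(X,d)$ be a metric space with $n$ points, in which a distance can be read in constant time. Write $d(x,Y)=\min_{y\in Y}d(x,y)$, with $d(x,\emptyset)=\infty$. A *$k$-clustering* $\mathcal C=(C,\ell_C)$ consists of a set $C\subseteq X$ of exactly $k$ centers and a labeling $\ell_C:X\to C$. Its *cost* is $\max_{x\in X}d(x,\ell_C(x))$.

**Definition 1** (Label-consistent $k$-center). An instance $\mathcal I=((X,d),k,\mathcal H,b)$ specifies a *historical* $k$-clustering $\mathcal H=(H,\ell_H)$ of $X$ and an integer budget $b\ge 0$. A $k$-clustering $\mathcal C$ is *feasible* if $\ell_C(x)\ne\ell_H(x)$ for at most $b$ points $x$. The goal is a feasible clustering of minimum cost.

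Since $\mathcal H$ itself is feasible, an optimal solution exists. We fix one, with center set $C^*$ and cost $r^*$.

## 4 A 3-approximation algorithm

The following is Theorem 3 of Gadekar et al. (2025).

**Theorem 1.** *Label-consistent $k$-center can be approximated within a factor of $3$ in time $O(n^2\log n+nk\log n)$.*

Section 4.1 describes an algorithm for a given trial radius, and Section 4.2 analyzes it. Section 4.3 chooses the radius and proves Theorem 1.

### 4.1 Overview of the ScanAndFill algorithm

**Notation.** Fix a trial radius $r\ge0$ and let $\mathrm{Ball}(x,r)=\{y\in X: d(x,y)\le r\}$. The *weight* of a point $c\in X$ is

$$w(c)=\bigl|\{x\in X:\ \ell_H(x)=c,\ d(x,c)\le r\}\bigr|,$$

so points outside $H$ have weight zero. For $C\subseteq X$, the sum $w(C)=\sum_{c\in C}w(c)$ counts the points whose historical center lies in $C$ and is at distance at most $r$ from them.

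The algorithm has two phases. The *scan* covers $X$ within radius $3r$, and the *fill* spends the remaining centers on weight. Ties are broken arbitrarily.

**Algorithm 1** ScanAndFill

```text
Input:  an instance I and a radius r ≥ 0
Output: a feasible clustering of cost at most 3r, or "reject"

1  A ← ∅
2  for x ∈ X do                                                  % scan
3      if d(x,A) > 3r then add to A a heaviest point of Ball(x,r)
4      if |A| > k then reject
5  C ← A together with the k − |A| heaviest points of X \ A      % fill
6  if w(C) < n − b then reject
7  for x ∈ X do
8      if ℓ_H(x) ∈ C and d(x,ℓ_H(x)) ≤ r then ℓ_C(x) ← ℓ_H(x)
9      else ℓ_C(x) ← a point of C nearest to x
10 return (C, ℓ_C)
```

### 4.2 Analysis

**Theorem 2.** *For every $r\ge0$, Algorithm 1 runs in time $O(nk)$ and either rejects or returns a feasible clustering of cost at most $3r$. If $r\ge r^*$, it does not reject.*

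*Proof.* Suppose that a clustering is returned. Each point is within $3r$ of $A\subseteq C$ once it has been scanned, so the cost is at most $3r$. There are exactly $k$ centers, and line 8 preserves $w(C)\ge n-b$ labels, so the clustering is feasible.

**Correctness for $r\ge r^*$.** We show that throughout the scan there is a set $T\subseteq X$ of exactly $k$ points such that

$$A\subseteq T,\qquad w(T)\ge n-b,\qquad \text{every point is within } r \text{ of } T \text{ or within } 3r \text{ of } A. \tag{$*$}$$

Initially $A=\emptyset$, and we take $T=C^*$. Every point is within $r^*\le r$ of its optimal center. For at least $n-b$ points that center is the historical one, so $w(C^*)\ge n-b$.

Now suppose that line 3 is about to add $c$ to $A$ while scanning $x$. If $c\in T$, we keep $T$, and $(*)$ remains true. Otherwise, since $d(x,A)>3r$, the invariant gives a point $t\in T\cap \mathrm{Ball}(x,r)$, and this point is not in $A$. Replace $t$ by $c$ in $T$. The new set has $k$ points and contains $A\cup\{c\}$. Its weight has not decreased, because $c$ is a heaviest point of $\mathrm{Ball}(x,r)$. Finally, every point $y$ within $r$ of the removed center $t$ satisfies

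$$d(y,c)\le d(y,t)+d(t,x)+d(x,c)\le 3r .$$

Thus $(*)$ holds after $c$ is added to $A$.

Since $A\subseteq T$ at all times, line 4 never rejects. Line 5 builds a heaviest $k$-point set containing $A$, and $T$ is a $k$-point set containing $A$. Hence $w(C)\ge w(T)\ge n-b$, and line 6 does not reject either.

**Running time.** One pass over $X$ computes all weights. Evaluating $d(x,A)$ and assigning a label take $O(k)$ time per point. Lines 3 and 5 select at most $k+1$ centers in total, each by one pass over $X$. The total is $O(nk)$. ∎

### 4.3 Searching for the radius

*Proof of Theorem 1.* Sort the distinct values $d(x,y)$, for $x,y\in X$, as $0=r_1<\dots<r_m$. This takes $O(n^2\log n)$ time, and $r^*=r_j$ for some $j$.

We maintain indices $p\le q$ such that $p\le j$ and Algorithm 1 returns a clustering at radius $r_q$. By Theorem 2, we can start with $p=1$ and $q=m$. While $p<q$, run the algorithm at radius $r_i$, where $i=\lfloor(p+q)/2\rfloor$. If it returns a clustering, set $q=i$. If it rejects, then $i<j$ by Theorem 2, and we set $p=i+1$.

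After $O(\log n)$ runs, each taking $O(nk)$ time, we have $q=p\le j$. A final run at radius $r_q$ returns a feasible clustering of cost at most $3r_q\le3r^*$. ∎

**Remark.** In the formulation of Chakraborty et al. (2025), only the points of a subset $P\subseteq X$ have historical labels, and only they count toward the budget. To handle it, restrict the definition of $w$ and the test in line 8 to $x\in P$, and replace $n-b$ by $|P|-b$. The proof is otherwise unchanged, so the factor 3 holds there as well.

## 5 Conclusion and future work

The 3-approximation for label-consistent $k$-center follows from one fact: at any radius $r\ge r^*$, the centers opened by the scan can always be extended to $k$ centers that preserve enough labels. This note does not address the gap between that ratio and the lower bound of 2 given by Gadekar et al. (2025). It would also be interesting to find an equally simple invariant for objectives that sum distances, such as $k$-median.
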